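# On the average running time of exact algorithms for the maximum clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0<p<1$ be constant and $c_p=1/\lg(1/p)$. Züge and Carmo proved that the branch and bound algorithms of their framework which spend polynomial time per node have average running time $O(n^{(c_p+\varepsilon)\lg n})$ in $\mathcal G_{n,p}$. The best previous bound we know for any exact algorithm is essentially the expected number of cliques, $\mu=n^{(c_p/2+o(1))\lg n}$. We give a deterministic exact algorithm, outside the framework, with average running time at most $\mu\,n^{-2c_p+o(1)}$. For the algorithms covered by their theorem, we extend the bound $n^{(c_p/2+o(1))\lg n}$ from the mean to all $L^r$ norms with $r\le\lg^2n$, an asymptotically optimal range. Assuming that planted cliques at density $p$ cannot be detected in polynomial time, we show that every one of these algorithms visits $n^{(c_p/2-o(1))\lg n}$ nodes on almost all inputs. Under this assumption for $p=1/2$, none of them attains the exponent below $\frac14\lg n$ that Züge and Carmo proposed as a goal.

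*Keywords:* Maximum clique; Random graphs; Branch and bound; Planted clique

## 1. Introduction

Exact algorithms for the maximum clique problem are routinely tested on random graphs. Züge and Carmo [21] explained their good behavior in such tests by analyzing a class of branch and bound algorithms, called BB algorithms. Call such an algorithm *polynomial* if it spends polynomial time at each node of its search tree. Their main theorem states that every polynomial BB algorithm has average running time $O(n^{(c_p+\varepsilon)\lg n})$ in $\mathcal G_{n,p}$, where $p$ is constant and $c_p=1/\lg(1/p)$. They close by asking for an algorithm whose average search tree in $\mathcal G_{n,1/2}$ has size $O(n^{\gamma\lg n})$ with $\gamma<1/4$.

Their proof compares the search tree with the set of all cliques. The expected number $\mu$ of cliques is known precisely [4], and this already replaces $c_p$ by $c_p/2$. Three questions remain. How far beyond the mean does this bound hold? Can a better branching or bounding strategy lower it? Can any exact algorithm be proved to run substantially faster than $\mu$? We address them in turn, after reviewing earlier work in Section 2.

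In Section 3, we show that the running time $\mathcal T$ of every polynomial BB algorithm satisfies
$$\mathbb E[\mathcal T^r]^{1/r}\le n^{(c_p/2+o(1))\lg n}\qquad\text{for all }1\le r\le\lg^2n,$$
and that this range of $r$ is asymptotically optimal for the class. We also lower the known bound on the upper tail from $\exp(-\Omega(\lg^2n))$ to $\exp(-\Omega(\lg^4n))$, with the best possible constant (Theorem 1).

In Section 4, we turn any polynomial BB algorithm with a small search tree into a test for planted cliques. If planted cliques at density $p$ cannot be detected in polynomial time, it follows that *every* polynomial BB algorithm has average running time $n^{(c_p/2+o(1))\lg n}$ (Theorem 2). This is a conditional negative answer to the closing question of [21] for polynomial strategies. Under a quasi-polynomial form of the assumption, such strategies shrink the search tree by at most a polynomial factor.

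In Section 5, we leave the framework and give a deterministic exact algorithm with average running time at most $\mu\,n^{-2c_p+o(1)}$ (Theorem 3). This result is unconditional. The gain over $\mu$ is about $n^2$ for $p=1/2$ and about $n^{13}$ for $p=0.9$. It is a polynomial gain: we do not lower the leading constant $c_p/2$.

### 1.1. Definitions and notation

We write $\lg$ for $\log_2$, $\Gamma_G(v)$ for the neighborhood of $v$, and $\omega(G)$ for the clique number. The set of cliques of $G$, the empty one included, is $\mathcal C(G)$. The common neighborhood of the empty set is $V(G)$.

The probability $0<p<1$ is constant throughout. We abbreviate
$$c=c_p,\qquad \ell=\lg n,\qquad L=c\ell=\log_{1/p}n.$$
In $\mathcal G_{n,p}$, let $X=|\mathcal C(G)|$ and let $X_j$ count the cliques of size $j$. Their expectations are $\mu$ and $\mu_j=\binom njp^{\binom j2}$.

An event holds *a.a.s.* if its probability tends to 1. Implied constants may depend on $p$, on the algorithm and on other fixed parameters. Running times refer to a random access machine holding the adjacency matrix.

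## 2. Exact solution of the maximum clique problem in random graphs

The analysis of recursive algorithms for this problem in random graphs goes back to Chvátal [9]. Pittel [19] proved that Chvátal's $f$-driven algorithms generate at most $n^{(c_p/2+\varepsilon)\lg n}$ subproblems, except with probability $\exp(-\Omega(\lg^2n))$. Banderier, Hwang, Ravelomanana and Zacharovas [4] found the exact asymptotics of the expected cost of exhaustive search, which is $\mu\,n^{o(1)}$. We know of no earlier bound, for any exact algorithm, that is smaller by a fixed power of $n$. Upper tails for the number of cliques of one *fixed* size are treated in [13].

There are unconditional lower bounds for restricted forms of reasoning. Atserias et al. [3] treat regular resolution, which captures several algorithms based on coloring. De Rezende et al. [10] obtain $n^{\Omega(\log n)}$ in $\mathcal G_{n,1/2}$ for tree-like cutting planes and related systems. These results do not identify the constant in the exponent. The bound of Section 4 is conditional, but it identifies the constant and allows any polynomial time bounding procedure.

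We use the classical fact [6] that a.a.s.
$$\omega(G)=2L-O(\lg L).\tag{1}$$
We also use the following standard estimates (compare [4]).

**Lemma 1.** *We have $\mu=n^{\frac c2\lg n-c\lg\lg n+\frac12+c\lg(e/c)+o(1)}$ and $\sum_{j>3L}\mu_j=o(1)$. Uniformly for $0\le j\le3L$,*
$$\lg\frac{\mu_j}{\mu}=-\frac{(L-j)^2}{2c}+O\big((|L-j|+\lg L)\lg L\big).\tag{2}$$

**Proof.** For $j>3L$ we have $\mu_j\le(np^{(j-1)/2})^j\le(np)^{-j/2}$, and these terms sum to $o(1)$. For $j\le3L$ we have $\binom nj=(1+o(1))n^j/j!$ and $\lg j!=L\lg(L/e)+O((|L-j|+1)\lg L)$. Hence
$$\lg\mu_j=\Lambda-\frac{(L-j)^2}{2c}+O\big((|L-j|+1)\lg L\big),\qquad \Lambda:=\frac{L^2+L}{2c}-L\lg\frac Le.$$
Summing over $j$ gives $\lg\mu=\Lambda+O(\lg^2L)$, and the remaining statements follow. □

### 2.1. Remarks on planted cliques

Let $\mathcal G_{N,p,\kappa}$ be obtained from $\mathcal G_{N,p}$ by making a uniformly random set of $\kappa$ vertices complete [14,17]. A *test* is an algorithm which reads a graph and answers "random" or "planted". It may make uniform random choices and toss coins of bias $p$. Its *advantage* is the probability that it answers "random" in $\mathcal G_{N,p}$ minus the probability that it does so in $\mathcal G_{N,p,\kappa}$.

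**Hypothesis PC($p$).** *There is an integer function $\kappa(N)=o(\sqrt N)$, computable in time $N^{O(1)}$ and eventually at least $\lg^5N$, for which every polynomial time test has advantage at most $o(1)$.*

**Hypothesis SPC($p$).** *For some constant $\beta>0$, the same holds for all tests running in time $O(N^{\beta\lg N})$.*

The usual planted clique conjecture (see, e.g., [7]) implies PC(1/2), with $\kappa=\lceil N^{1/3}\rceil$ for instance. The sum-of-squares lower bound of [5] is part of the evidence for it. SPC(1/2) is a variant, with vanishing advantage, of the hypothesis of Manurangsi, Rubinstein and Schramm [18]. The hypotheses are used only in Section 4.

## 3. A moment analysis of branch and bound algorithms

We recall the framework of [8,21]. A BB algorithm $\mathcal A$ is specified by two functions. The branching strategy $f(G,Q,K)$ selects a *pivot* in $K$. The bounding strategy upper-bound$(G,K)$ returns an integer which is at least $\omega(G[K])$. The algorithm runs the following procedure from $Q=C=\emptyset$ and $K=V(G)$.

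```
MaxClique(G, Q, K, C)
1  if K = ∅ then
2      if |Q| > |C| then C ← Q
3  else if |Q| + upper-bound(G, K) > |C| then
4      v ← f(G, Q, K)
5      C ← MaxClique(G, Q ∪ {v}, K ∩ Γ(v), C)     // left child
6      C ← MaxClique(G, Q, K − {v}, C)            // right child
7  return C
```

The calls form the search tree $T_{\mathcal A}(G)$, with nodes labeled $(Q,K)$. The algorithm is polynomial if, for some constant $a_{\mathcal A}$, each of these calls takes time at most $n^{a_{\mathcal A}}$, recursion excluded, on every graph with $n\ge2$ vertices. This is the hypothesis of [21, Theorem 1].

The algorithm nobound is the polynomial BB algorithm which never prunes and picks pivots arbitrarily. Whatever the pivots, the leaves of an unpruned tree correspond bijectively to the cliques of $G$. This gives the following.

**Lemma 2** ([21, Section 3]). *For every BB algorithm $\mathcal A$ we have $|T_{\mathcal A}(G)|\le|T_{\mathsf{nobound}}(G)|=2|\mathcal C(G)|-1$. If $\mathcal A$ is polynomial, its running time lies between $|T_{\mathcal A}(G)|$ and $n^{O(1)}|T_{\mathcal A}(G)|$.*

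It is therefore enough to study the upper tail of $X$. We start with a counting argument of the kind introduced by Kleitman and Winston [15].

**Lemma 3.** *Fix $0<\rho<1$ and let $M,m\ge2$ be integers. Let $F$ be a graph on at most $m$ vertices in which every $M$-set spans at most $\rho\binom M2$ edges. Then*
$$\lg|\mathcal C(F)|\le M+\frac{\lg^2m}{2\lg(1/\rho)}+O(\lg m).$$

**Proof.** By averaging, every set $K$ of at least $M$ vertices has edge density at most $\rho$. It therefore contains a vertex with at most $\rho|K|$ neighbors in $K$.

Let $g(x)$ be the larger of $2^M$ and the maximum number of cliques in an induced subgraph with at most $x$ vertices. In such a subgraph, repeatedly delete a vertex of minimum degree until fewer than $M$ vertices remain. At most $2^M$ cliques contain no deleted vertex, and we classify the others by their first deleted vertex. For $x\ge1$ this gives
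$$g(x)\le2^M+x\,g(\rho x)\le2x\,g(\rho x).$$
Since $g(x)=2^M$ for $x<1$, we get $g(m)\le2^M\prod_{i\ge0:\,\rho^im\ge1}2\rho^im$. Taking logarithms completes the proof. □

**Lemma 4.** *Fix $0<\varepsilon<1$. For all large $n$ and all $y\ge(c/2+\varepsilon)\ell^2$,*
$$\mathbb P(X\ge2^y)\le p^{(1-\varepsilon)y^2/2}.$$

**Proof.** Let $0<\eta<1/2$ be a small constant with $p+\eta<1$ and $1/\lg(1/(p+\eta))\le c+\varepsilon$. Put $M=\lceil(1-\eta)y\rceil$.

Let $E_1$ be the event that some $M$-set spans more than $(1-\eta)\binom M2$ edges. Choosing the set and its non-edges, we get
$$\mathbb P(E_1)\le n^M\,2^{h_2(\eta)\binom M2}\,p^{(1-\eta)\binom M2}\le\tfrac12p^{(1-\varepsilon)y^2/2},$$
where $h_2$ is the binary entropy. The last inequality holds for $\eta$ small enough, because $n^M=2^{o(y^2)}$.

Outside $E_1$, Lemma 3 gives $X\le2^{M+O(\ell^2)}$. This is less than $2^y$ if $y\ge\ell^{2.1}$, so we may assume $y<\ell^{2.1}$.

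Put $a=\lceil\ell^{3/2}\rceil$ and $d=\lceil\ell^3\rceil$. Call an $a$-set *dense* if it spans more than $(p+\eta)\binom a2$ edges. Let $E_2$ be the event that there are $d$ pairwise disjoint dense sets, and let $E_3$ be the event that some $a$-set has at least $d$ common neighbors. Hoeffding's inequality and the union bound give
$$\mathbb P(E_2)\le\big(n^ae^{-2\eta^2\binom a2}\big)^d=2^{-\Omega(\ell^6)},\qquad \mathbb P(E_3)\le n^{a+d}p^{ad}=2^{-\Omega(\ell^{4.5})}.$$
Both are $o(p^{y^2/2})$. It remains to show that $X<2^y$ when none of the three events occurs.

Let $Y$ be the union of a maximal family of disjoint dense sets. Then $|Y|\le ad$, and $G-Y$ has no dense set. Write each clique as $A\cup B$ with $A\subseteq Y$ and $B\cap Y=\emptyset$.

Consider first the cliques with $|A|<a$. There are at most $(ad+1)^a=2^{o(\ell^2)}$ choices of $A$. By Lemma 3 with $\rho=p+\eta$, there are at most $2^{(c+\varepsilon)\ell^2/2+o(\ell^2)}$ choices of $B$. These cliques number fewer than $2^{y-1}$.

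Now consider those with $|A|\ge a$. By Lemma 3 applied to $G[Y]$ with $\rho=1-\eta$, there are at most $2^{M+O(\lg^2\ell)}$ choices of $A$. Each such $A$ has fewer than $d$ common neighbors, so Lemma 3 with $\rho=p+\eta$ leaves at most $2^{a+O(\lg^2\ell)}$ choices of $B$. These cliques number at most $2^{(1-\eta)y+o(\ell^2)}<2^{y-1}$. □

**Theorem 1.** *Let $\mathcal T$ be the running time of a polynomial BB algorithm in $\mathcal G_{n,p}$.*

*(a) Uniformly for $1\le r\le n/c_p$,*
$$\mathbb E[\mathcal T^r]^{1/r}\le2^{(c_p/2+o(1))\max\{\lg^2n,\;r\}}.$$

*(b) For every constant $x>c_p/2$,*
$$\mathbb P\big(\mathcal T\ge n^{x\lg n}\big)\le p^{(1/2+o(1))x^2\lg^4n}.$$

*For the algorithm nobound, both hold with equality.*

**Proof.** By Lemma 2 we have $\mathcal T\le n^{O(1)}X$. Part (b) follows from Lemma 4 with $y=x\ell^2-O(\ell)$ and $\varepsilon$ arbitrarily small.

For (a), let $y_0=(c/2+\varepsilon)\ell^2$ and split the values of $\lg X\le n$ above $y_0$ into unit intervals. Since $p=2^{-1/c}$, Lemma 4 gives
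$$\mathbb E[X^r]\le2^{ry_0}+(n+1)\max_y2^{r(y+1)-(1-\varepsilon)y^2/(2c)}\le2^{ry_0}+(n+1)\,2^{r+cr^2/(2-2\varepsilon)}.$$
Now take $r$-th roots and let $\varepsilon$ tend to 0.

For nobound we have $\mathcal T\ge X$. A fixed set of $y\le n$ vertices is complete with probability $p^{\binom y2}$, and then $X\ge2^y$. The choice $y=\lceil x\ell^2\rceil$ gives equality in (b). The choice $y=\lfloor cr\rfloor$ gives $\mathbb E[X^r]^{1/r}\ge2^{y-y^2/(2cr)}\ge2^{y/2}$. Together with $\mathbb E[X^r]^{1/r}\ge\mu$, this gives equality in (a). □

## 4. A conditional lower bound for all polynomial BB algorithms

The search tree is too large to be built in polynomial time, but a single random path can be followed, as in Knuth's method for estimating backtrack trees [16]. We show that one path is enough to detect a planted clique if the tree is small.

### 4.1. The path of a clique

Fix a BB algorithm $\mathcal A$ and a graph $G$. The *path* of a clique $S$ in the unpruned tree starts at the root. It moves left when the pivot belongs to $S$ and right otherwise, and it ends as soon as $Q=S$. The inclusions $Q\subseteq S\subseteq Q\cup K$ hold throughout, so the path ends within $n$ steps.

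We say that $S$ is *$w$-cut* if upper-bound$(G,K)\le w$ at some node of its path other than the last.

**Lemma 5.** *Suppose $\omega(G)\le w$. Then the path of any clique lies in $T_{\mathcal A}(G)$ up to and including its first node with upper-bound$(G,K)\le w$, or entirely if there is no such node. In particular, at most $|T_{\mathcal A}(G)|$ cliques are not $w$-cut.*

**Proof.** We always have $|C|\le w$, so a node with $K\ne\emptyset$ whose bound exceeds $w$ has both children in the search tree. The paths of distinct cliques end at distinct nodes. □

Thus a small search tree forces most cliques to be cut. The next lemma shows that few subsets of a large clique are cut, whatever the branching strategy does.

**Lemma 6.** *Let $P$ be a clique of size $k$ in $G$, and let $S$ be a uniformly random $s$-subset of $P$. Then $S$ is $w$-cut with probability at most $sw/k$.*

**Proof.** We may assume $w<k$. Along the path of $S$, left moves are made only on pivots in $P$. Hence a vertex of $P$ leaves $K$ only when it is itself the pivot.

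Define $\xi\in\{0,1\}^k$ by letting $\xi_i$ indicate whether the $i$-th pivot taken from $P$ belongs to $S$, padding with zeros once the path has ended. This word has $s$ ones. It determines $S$, because the path can be replayed from it: move right on pivots outside $P$, and consult $\xi$ on the others. So $S\mapsto\xi$ is an injection between two sets of size $\binom ks$, and $\xi$ is uniform among the words with $s$ ones.

Suppose $S$ is $w$-cut at the node $(Q,K)$. Then $|K\cap P|\le\omega(G[K])\le w$, so at least $k-w$ pivots have already been taken from $P$. Since $Q\ne S$, the word $\xi$ has a one among its last $w$ positions. This has probability at most $ws/k$. □

### 4.2. A test for planted cliques

Alon, Krivelevich and Sudakov [2] shrink a planted clique instance by passing to the common neighborhood of a few planted vertices. We reverse this step and place the instance inside the common neighborhood of a known clique. Planted problems in which some planted vertices are revealed also appear in [1].

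Let $\mathcal A$ be a polynomial BB algorithm. On a graph $H$ with $N\le n$ vertices, the test $D_{n,s,w}$ builds a graph $G$ on a set $V$ of $n$ vertices and examines one path.

1. Choose a uniformly random $s$-set $S\subseteq V$ and make it complete. Join each vertex of $S$ to each vertex of $V-S$ independently with probability $p$. Let $U$ be the common neighborhood of $S$.
2. If $|U|\ge N$, copy the edges and non-edges of $H$ into $U$ by a uniformly random injection. In either case, make every undecided pair an edge independently with probability $p$.
3. Follow the path of $S$, allowing time $n^{a_{\mathcal A}}$ for each evaluation of a strategy. Answer "random" as soon as a node other than the last has upper-bound$(G,K)\le w$. Answer "planted" if the path ends or a time limit is exceeded.

The test runs in time $n^{O(1)}$. It answers "random" only if $S$ is $w$-cut. By Lemma 5, the converse holds whenever $\omega(G)\le w$, since no time limit is then exceeded.

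**Lemma 7.** *Let $w=\lceil3L\rceil$, and let $s,N,\kappa$ be positive integer functions of $n$ such that $np^s\ge2N$, $\kappa/\ell^2\to\infty$ and $\kappa/\sqrt N\to0$. Then the advantage of $D_{n,s,w}$ is at least*
$$\mathbb P\big(|T_{\mathcal A}|\le\mu_s/\ell\big)-o(1),$$
*where the probability refers to $\mathcal G_{n,p}$.*

**Proof.** Note that $s\le L$.

*The case $H\sim\mathcal G_{N,p}$.* Here $G$ is a random graph with the set $S$ made complete. So each pair $(G,S)$ in which $S$ is an $s$-clique of $G$ has probability
$$\binom ns^{-1}p^{-\binom s2}\,\mathbb P(G)=\frac{\mathbb P(G)}{\mu_s}.\tag{3}$$
Two independent random $s$-sets share $i$ vertices with probability at most $(s^2/n)^i$, and $p^{-(i-1)/2}\le\sqrt n$ for $i\le L$. Hence in $\mathcal G_{n,p}$,
$$\frac{\operatorname{Var}X_s}{\mu_s^2}\le\sum_{i=2}^s\Big(\frac{s^2}n\Big)^ip^{-\binom i2}\le\sum_{i\ge2}\Big(\frac{s^2}{\sqrt n}\Big)^i=O\Big(\frac{L^4}n\Big).$$
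Thus a.a.s. $X_s\ge(1-1/\ell)\mu_s$. By Lemma 1, a.a.s. $\omega(G)\le w$ as well.

If both hold and $|T_{\mathcal A}(G)|\le\mu_s/\ell$, then by Lemma 5 at least $(1-2/\ell)\mu_s$ of the $s$-cliques of $G$ are $w$-cut. By (3), the test answers "random" with probability at least $\mathbb P(|T_{\mathcal A}|\le\mu_s/\ell)-o(1)$.

*The case $H\sim\mathcal G_{N,p,\kappa}$.* We compare the test with an ideal experiment: plant a uniformly random clique $P$ of size $s+\kappa$ in $\mathcal G_{n,p}$, and then choose a uniformly random $s$-subset $S$ of $P$. In that experiment, Lemma 6 shows that $S$ is $w$-cut with probability at most $sw/\kappa=o(1)$. It suffices to show that the two laws of $(G,S)$ have total variation distance $o(1)$.

In both experiments let $U$ be the common neighborhood of $S$. Conditioned on $|U|=u$, for any $u\ge N$, the two laws coincide, since both have the following description.

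- The sets $S$ and $U$ are uniformly random disjoint sets of sizes $s$ and $u$. The set $S$ is complete and fully joined to $U$.
- The vertices outside $S\cup U$ have independent random neighborhoods in $S$, each conditioned to differ from $S$.
- A uniformly random $\kappa$-subset of $U$ is complete. All other pairs in $V-S$ are edges independently with probability $p$.

It remains to compare the laws of $|U|$. Let $Z\sim\operatorname{Bin}(n-s-\kappa,p^s)$ and $Z'\sim\operatorname{Bin}(\kappa,p^s)$ be independent. Then $|U|$ is distributed as $Z+Z'$ in the test and as $Z+\kappa$ in the ideal experiment. Since $\mathbb E Z\ge(2-o(1))N$, Chebyshev's inequality gives $Z\ge N$ a.a.s.

By unimodality, the distance between the laws of $Z$ and $Z+1$ is
$$\max_i\mathbb P(Z=i)=O\big((\operatorname{Var}Z)^{-1/2}\big)=O(N^{-1/2}).$$
Conditioning on $Z'$, we see that the two laws of $|U|$ are at distance $O(\kappa/\sqrt N)=o(1)$. □

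**Theorem 2.** *Let $\mathcal A$ be any polynomial BB algorithm, with input drawn from $\mathcal G_{n,p}$.*

*(a) Under PC($p$), the average running time of $\mathcal A$, and a.a.s. the size of its search tree, are*
$$n^{(c_p/2+o(1))\lg n}.$$

*(b) Under SPC($p$), they are within a polynomial factor of $\mu$, that is, they are*
$$n^{(c_p/2)\lg n-c_p\lg\lg n+O(1)}.$$

**Proof.** The upper bounds follow from Lemmas 1 and 2 and Markov's inequality. For the lower bounds it suffices to bound $|T_{\mathcal A}|$ from below a.a.s.

In (a) let $m=n^\delta$, where $\delta>0$ is a small rational. In (b) let $m=2^{\Delta\sqrt\ell}$, where $\Delta$ is a large integer. Put
$$s=\lfloor L-c\lg m\rfloor,\qquad N=\lfloor m/2\rfloor,\qquad \kappa=\kappa(N).$$
Then $np^s\ge m$ and $\kappa\ge\lg^5N=\Omega(\ell^{5/2})$, so Lemma 7 applies. Moreover $n\le\bar n(N)$ for an easily computed integer $\bar n(N)$, which is $N^{O(1)}$ in (a) and $N^{(1+o(1))\lg N/\Delta^2}$ in (b).

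We combine the tests into one which needs no parameters. On an input with $N$ vertices, it considers all triples $(n',s',w')$ of positive integers with $N,s',w'\le n'\le\bar n(N)$. It estimates the advantage of each $D_{n',s',w'}$ from $\bar n(N)$ samples of each of the two distributions, which it generates itself. It then applies the test with the best estimate to its input.

By Hoeffding's inequality, all estimates are simultaneously accurate to $o(1)$ with probability $1-o(1)$. So the combined test has, up to $o(1)$, the best advantage of any triple. Its running time is $\bar n(N)^{O(1)}$, with an exponent independent of $\delta$ and $\Delta$. This is polynomial in $N$ in (a), and it is $O(N^{\beta\lg N})$ in (b) if $\Delta$ is large enough.

The hypothesis and Lemma 7 now imply that a.a.s. $|T_{\mathcal A}|>\mu_s/\ell$. By (2),
$$\mu_s/\ell=\mu\,2^{-(c/2+o(1))\lg^2m}.$$
In (a) this is $n^{(1-\delta^2+o(1))(c/2)\lg n}$, and $\delta$ is arbitrarily small. In (b) it is $\mu\,n^{-c\Delta^2/2+o(1)}$. □

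The proof is unchanged if the strategies may also read the ancestors of the current node, for example to inherit a vertex ordering. It does not cover strategies which themselves read the incumbent $C$ or remember other subtrees. Such strategies lie outside the framework as defined in [21].

Züge and Carmo rank algorithms by the score $R_{\mathcal A}(G)=\lg|T_{\mathcal A}(G)|/\lg^2n$ in $\mathcal G_{n,1/2}$. For this score, Theorem 2 reads as follows.

**Corollary 1.** *Let $\mathcal A$ be a polynomial BB algorithm. Under PC(1/2), $R_{\mathcal A}$ tends to $1/2$ in probability, and there is no $\gamma<1/2$ with $\mathbb E|T_{\mathcal A}|=O(n^{\gamma\lg n})$. Under SPC(1/2), a.a.s.*
$$R_{\mathcal A}=\frac12-\frac{\lg\lg n}{\lg n}+O\Big(\frac1{\lg n}\Big).$$

The second term exceeds $0.34$ in absolute value throughout the range $100\le n\le580$ used in [21]. Scores below $1/4$ at those sizes are therefore compatible with the limit $1/2$.

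We finish by showing that the polynomial factor in Theorem 2(b) must depend on the algorithm.

**Lemma 8.** *For every positive integer $a$ there is a polynomial BB algorithm $\mathcal A$ such that $|T_{\mathcal A}(G)|\le2n^{-a}|\mathcal C(G)|+2n^2+1$ for every graph $G$ on $n$ vertices.*

**Proof.** Call a node *light* if $|\mathcal C(G[K])|\le n^{a+1}$, and *heavy* otherwise. Let the bound be $\omega(G[K])$ at light nodes and $|K|$ at heavy ones. A truncated enumeration computes it in polynomial time. Take the least vertex of $K$ as pivot.

Heavy nodes of equal depth have disjoint sets of leaves below them in the unpruned tree, and they occur at no more than $n$ depths. So there are at most $n^{-a}|\mathcal C(G)|$ heavy nodes. A light internal node is an ancestor of a leaf at which $C$ grows, so there are at most $n^2$ light internal nodes. A strictly binary tree with $i$ internal nodes has $2i+1$ nodes. □

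## 5. A new algorithm

Lemma 8 only moves work from the tree into the bounding procedure. We now reduce the running time itself.

By (2), almost all cliques have size close to $L$. By (1), a maximum clique has size close to $2L$, so it contains about $4^L$ cliques of size close to $L$. Any one of them leads to it, provided that we search the whole common neighborhood. It should therefore suffice to inspect a fraction of about $4^{-L}$ of the cliques.

Families of small sets with a member inside every large set are known as Turán systems [20]. Fomin, Gaspers, Lokshtanov and Saurabh [11] use such families, followed by an extension step, in worst case exponential algorithms. Here the family must be thin in its initial segments too, so that the cliques in it can be generated without generating the others. We obtain this by concatenating short covering codes for deletions, objects studied in [12].

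### 5.1. Admissible sets

Let $b\ge2$ be an integer, let $q=b^24^b$, and let $\Sigma=\{0,\dots,q-1\}$.

**Lemma 9.** *In time $2^{O(b^2)}$ one can construct a set $W\subseteq\Sigma^b$ of density $\theta=|W|/q^b=O(b^34^{-b})$ such that every word in $\Sigma^{2b}$ has a subsequence in $W$.*

**Proof.** First put into $W$ all words with a repeated letter. They have density at most $\binom b2/q\le4^{-b}$, and they cover every word of length $2b$ with a repeated letter.

Every other word of length $2b$ has $B=\binom{2b}b$ distinct subsequences of length $b$. By averaging, some word of length $b$ covers at least a fraction $B/q^b$ of the words still uncovered. Add such words greedily. Nothing is left uncovered after at most $1+(q^b/B)\ln(q^{2b})$ steps.

The density bound follows from $\ln q=O(b)$ and $B\ge4^b/(2b+1)$. The construction takes time $q^{O(b)}=2^{O(b^2)}$. □

Let $V(G)=\{0,\dots,n-1\}$. Call a set $\{v_1<\dots<v_j\}$ *admissible* if
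$$(v_{ib+1}\bmod q,\ \dots,\ v_{ib+b}\bmod q)\in W\qquad\text{for all }0\le i<\lfloor j/b\rfloor.$$
Initial segments of admissible sets are admissible.

**Lemma 10.** *(a) If $b$ divides $t$, every set of at least $2t$ vertices contains an admissible $t$-set.*

*(b) If $b=\lceil L^{1/3}\rceil$, then uniformly for $j\le L$ there are at most $n^{o(1)}4^{-j}\binom nj$ admissible $j$-sets.*

**Proof.** For (a), split the $2t$ smallest elements into consecutive blocks of size $2b$. From each block, keep $b$ elements whose residues form a word of $W$.

For (b), the word of residues can be chosen in $\theta^{\lfloor j/b\rfloor}q^j$ ways. Given this word, the set is determined by the nondecreasing sequence of quotients $\lfloor v_i/q\rfloor$. The number of such sequences is at most $\binom{\lceil n/q\rceil+j-1}j\le(n/q+j)^j/j!$. Since $qL^2=o(n)$, the total is at most
$$\theta^{\lfloor j/b\rfloor}\frac{(n+qj)^j}{j!}=(1+o(1))\,\theta^{\lfloor j/b\rfloor}\binom nj.$$
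Finally, $\theta^{\lfloor j/b\rfloor}\le4^{b-j}\,b^{O(L/b)}=n^{o(1)}4^{-j}$. □

### 5.2. The algorithm and its analysis

The algorithm cover takes a graph $G$, an integer $b\ge2$ and a positive multiple $t$ of $b$. The variable $C$ is global.

```
cover(G, b, t)
1  construct W;  C ← ∅
2  Grow(∅, V(G), −1)
3  if |C| ≥ 2t then return C else return nobound(G)

Grow(Q, K, u)            // K is the common neighborhood of Q
1  if |Q| > |C| then C ← Q
2  if |Q| = t then u ← −1
3  for each v ∈ K with v > u do
4      if |Q| ≥ t or Q ∪ {v} is admissible then
5          Grow(Q ∪ {v}, K ∩ Γ(v), v)
```

Grow visits each admissible clique of size at most $t$ once. For each admissible $t$-clique, it then visits every clique containing it once.

**Theorem 3.** *The algorithm cover is deterministic and returns a maximum clique of every graph. Let $b=\lceil L^{1/3}\rceil$, and let $t$ be the largest multiple of $b$ not exceeding $L-b$. With these parameters it uses polynomial space, and its average running time in $\mathcal G_{n,p}$ is at most*
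$$\mu\,n^{-2c_p+o(1)}.$$

**Proof.** If $\omega(G)\ge2t$, then by Lemma 10(a) every maximum clique contains an admissible $t$-clique, and so it is visited by Grow. If $\omega(G)<2t$, the answer comes from nobound. This proves correctness, and shows that nobound is called only when $\omega(G)<2t$.

With the stated parameters, a table for $W$ is built in time $n^{o(1)}$. The recursion has depth at most $n+1$, so the space is polynomial. We bound the remaining time in three parts.

*The call to nobound.* Take $\lceil L^3\rceil$ disjoint vertex sets of size $\lfloor n/\lceil L^3\rceil\rfloor$. By (1), for large $n$ each contains a clique of size $2L-O(\lg L)\ge2t$ with probability at least $1/2$. These events are independent, so $\mathbb P(\omega(G)<2t)\le2^{-L^3}$. If $\omega(G)<2t$, then $X\le(n+1)^{2L}=2^{O(L^2)}$. The expected cost of this call is therefore $o(1)$.

*Calls of Grow with $|Q|\le t$.* Keep $Q$ on a stack and $K$ in a list. The updates of $C$ cost $O(n^2)$ in the whole run. Apart from these and the recursion, any call of Grow takes time $n^{o(1)}(|K|+1)^2$.

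Admissibility does not depend on the edges. Given that a fixed $j$-set is a clique, the size of its common neighborhood $K$ is binomial with mean at most $np^j=2^{(L-j)/c}$. Under this conditioning,
$$\mathbb E\big[(|K|+1)^2\big]\le(np^j+2)^2.\tag{4}$$
By Lemma 10(b), (4) and (2), the expected cost of these calls is at most
$$n^{o(1)}\sum_{j\le t}4^{-j}\mu_j(np^j+2)^2\le n^{o(1)}4^{-L}\mu\sum_{j\le t}2^{-\frac{(L-j)^2}{2c}+O((L-j+\lg L)\lg L)}.$$
Every term of the last sum is at most $2^{O(\lg^2L)}$, so the cost is at most $n^{o(1)}4^{-L}\mu$.

*Calls of Grow with $|Q|>t$.* Put $h=L-t$, so that $b\le h<2b$. A call with $|Q|=t+i$ corresponds to an admissible $t$-set and a disjoint $i$-set whose union is a clique. The expected number of such calls is at most
$$n^{o(1)}4^{-t}\binom nt\,n^i\,p^{\binom t2+ti+\binom i2}=n^{o(1)}4^{-t}\mu_t\,2^{(hi-\binom i2)/c}.$$
By (4), each has conditional expected cost $n^{o(1)}$. Also
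$$\sum_{i\ge1}2^{(hi-\binom i2)/c}=2^{O(h^2)}=2^{O(L^{2/3})}=n^{o(1)}.$$
Since $\mu_t\le\mu$ and $4^{-t}=4^{-L}n^{o(1)}$, these calls too cost at most $n^{o(1)}4^{-L}\mu$ on average.

The result follows from $4^{-L}=n^{-2c_p}$. □

For $p=1/2$, Lemma 1 gives $\mu=n^{\frac12\lg n-\lg\lg n+1.942\ldots+o(1)}$, and we obtain the following.

**Corollary 2.** *A maximum clique of a uniformly random graph on $n$ vertices can be found by a deterministic exact algorithm in average time $O\big(n^{\frac12\lg n-\lg\lg n-0.05}\big)$.*

## 6. Conclusion

For polynomial BB algorithms, the exponent $(c_p/2)\lg n$ bounds the running time in every $L^r$ norm up to $r=\lg^2n$. Under PC($p$), it is also the true exponent of each of these algorithms. Under SPC($p$), they can shrink the search tree by any fixed power of $n$, but by no more. Outside the framework, the algorithm cover gains a factor $n^{2c_p-o(1)}$ in running time over exhaustive enumeration, with no assumption.

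A better family of admissible sets would not give much more. By double counting, any family of $t$-sets with a member in every $2t$-set has density at least $1/\binom{2t}t\ge4^{-t}$. Whether some exact algorithm has average running time $n^{\gamma\lg n}$ with $\gamma<c_p/2$ remains open.
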